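\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newcommand{\bm}{\boldsymbol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Line Spectral Estimation with Inexact Modulo Folds: Sharp Sampling Thresholds on a Frequency Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how slowly a modulo analog-to-digital converter may sample a line spectrum when its fold heights are known only to a relative tolerance $\eta$. The signal has $K$ lines on a uniform grid of $P\ge 8K-7$ positive frequencies. The record covers at least one period, Gaussian noise is added after folding, and errors are worst-case over signals and fold heights. Let $\delta$ be the a priori bound on the number of folds per sampling interval. The guarantees of Wang, Fang, Li and Leus for exact folds require $\delta<1$. For every $0<\eta\le1/50$ and large dynamic range, we show that noise-robust estimation has a sharp threshold. It lies at $\delta=1-\eta$ for a real signal, and at $\delta=\sqrt2(1-\eta)$ when the in-phase and quadrature parts are both sampled. Below the threshold, a least-squares method amplifies weak noise by a factor polynomial in $P$. Above it, every estimator amplifies weak noise by a factor exponential in $K$. We also find the minimax rate. For fixed $K$ and $P$, and over a stated range of sampling rates and noise levels $\sigma$, the normalized mean square error from $M$ samples is of order $\min\{\eta^2,\sigma^2\delta^{8K-7}/M\}$.
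\end{abstract}

\section{Introduction}
Line spectral estimation (LSE) recovers the frequencies and amplitudes of a few sinusoids from samples of their sum. When strong and weak lines are present together, its accuracy is limited by the range of the analog-to-digital converter (ADC). Unlimited sensing~\cite{BKR,BKRsin} addresses this limit with a modulo ADC, which adds or subtracts $2\lambda$ whenever its output is about to leave $[-\lambda,\lambda]$. Each such jump is called a fold.

Wang, Fang, Li and Leus~\cite{Wang} proposed two LSE methods that use only first-order differences of modulo samples, and so avoid the noise growth of higher-order differences. The cost is a sampling rate proportional to the signal amplitude. For lines with amplitudes $\alpha_k$ and frequencies $\omega_k$, the weaker of their two conditions on the sampling interval $\Delta T$ is~\cite[Thm.~3]{Wang}
\begin{align}
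\delta\triangleq\frac{\Delta T}{2\lambda}\sum_k|\alpha_k|\omega_k<1. \label{wang}
\end{align}
They close by asking how to treat imperfect hardware, for which the folding numbers are no longer integers.

For exact folds, much lower rates are known to suffice. Any rate above the Nyquist rate determines a finite-energy bandlimited signal~\cite{RO}, and the inversion is stable on sets of bounded energy~\cite{RS}. Further algorithms and noise guarantees appear in~\cite{Zhang,Yan}, and Cram\'er--Rao bounds in~\cite{Cheng,Guo}.

Less is known for inexact folds. The Fourier--Prony method~\cite{BKP} accepts arbitrary fold heights. Its guarantee is noiseless and asks for more than two samples per fold, which for one strong tone amounts to $\delta<\pi/4$. The thresholding method of~\cite{FKB} handles hysteresis and transients when successive folds are several samples apart. That model and its extension in~\cite{BJ} give all folds the same height. We know of no lower bound on the rate needed for noise-robust LSE with uncertain fold heights.

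In this paper, we prove such a bound and match it. We keep the on-grid model of~\cite{Wang} and let each fold have an unknown height between $2\lambda(1-\eta)$ and $2\lambda$. The results below hold for a grid with at least $8K-7$ points and a record of at least one period. Errors are worst-case over signals and heights.
\begin{enumerate}
\item For $0<\eta\le1/50$ and large dynamic range, the amplification of weak noise changes from polynomial in the grid size to exponential in $K$ at an explicit value of $\delta$. For a real signal this value is $1-\eta$, so~\eqref{wang} cannot be relaxed, however small $\eta$ is. For the complex signal of~\cite{Wang} it is $\sqrt2(1-\eta)$. See Corollary~\ref{c1}.
\item For fixed $K$ and grid size, and $\delta\ge2$, the minimax error grows as $\delta^{8K-7}$ until it reaches order $\eta^2$. This holds at low noise, as long as $\delta$ is small compared with $1/\eta$ and with the square root of the effective folding number. See Corollary~\ref{c2}. Theorem~\ref{t2} shows that neither upper limit on $\delta$ can be dropped.
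\end{enumerate}

Section II recalls two tools, and Section III states the model. Lower bounds are given in Section IV and estimators in Section V. Section VI combines them, and Section VII concludes. The theorems are proved in the appendices.

\section{Preliminaries}
We write $\tilde x_m\triangleq x_{m+1}-x_m$ for the first-order difference and $\|\cdot\|$ for the Euclidean norm. The mean of a periodic function $F$ is $\langle F\rangle$. The Chebyshev polynomial $T_p$ satisfies $T_p(\cos s)=\cos ps$. We use the standard bounds $|T_p'|\le p^2$ on $[-1,1]$ and $T_p(\rho)\ge\frac12(\rho+\sqrt{\rho^2-1})^p$ for $\rho\ge1$; see~\cite{BE}.

The first tool is the Tur\'an--Nazarov inequality.
\begin{lemma}[\cite{Nazarov}]\label{naz}
There is an absolute constant $C_0\ge1$ with the following property. Let $W$ be a linear combination of at most $n$ functions $e^{j\omega t}$ with real $\omega$. For every interval $I$ and measurable $E\subset I$ of positive measure,
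\begin{align*}
\sup_I|W|\le\big(C_0|I|/|E|\big)^{n-1}\sup_E|W|.
\end{align*}
\end{lemma}

The second is Le Cam's two-point argument~\cite{Tsy}. Suppose that parameters $\bm u^0,\bm u^1$ lead to data with laws $\mathcal N(\bm x^0,\sigma^2\bm I)$ and $\mathcal N(\bm x^1,\sigma^2\bm I)$. If $\|\bm x^0-\bm x^1\|\le\sigma$, then every estimator satisfies
\begin{align}
\max_{l=0,1}\mathbb E_l\|\hat{\bm u}-\bm u^l\|^2\ge\tfrac18\|\bm u^0-\bm u^1\|^2. \label{lecam}
\end{align}
Indeed, the two squared errors always sum to at least $\frac12\|\bm u^0-\bm u^1\|^2$, and by Pinsker's inequality the two laws share mass at least $1/2$. If $\bm x^0=\bm x^1$, the factor $1/8$ improves to $1/4$.

\section{Problem Formulation}
Consider the frequency grid $\{p\omega/P\}_{p=1}^P$. We measure time in units of $\Delta T$ and amplitude in units of $2\lambda$. With $\theta\triangleq\omega\Delta T$ and $\nu\triangleq\theta/P$, the signal is
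\begin{align}
y(t)=\sum_{p=1}^P\alpha_pe^{jp\nu t}.
\end{align}
It has period $Q\triangleq2\pi/\nu$, which need not be an integer. We parametrize it by the coefficients $u_p\triangleq jp\nu\alpha_p$ of $y'$, and assume that
\begin{align}
\|\bm u\|_0\le K,\qquad\|\bm u\|_1\le\delta. \label{class}
\end{align}
Here $\|\bm u\|_1$ is the quantity in~\eqref{wang}, and from now on $\delta$ is a known bound on it. The ratio $\bar N\triangleq\delta/\theta$ does not depend on $\Delta T$. It is the effective folding number of~\cite{Wang}, referred to the top of the grid, and it is our measure of dynamic range.

There are $d\in\{1,2\}$ channels. If $d=1$, only the real mixture $f^1=\operatorname{Re}y$ is sampled. If $d=2$, then $f^2=\operatorname{Im}y$ is sampled as well. We omit the channel index when possible and write $f_m=f(m)$ for $m=0,\dots,M$.

\begin{assumption}\label{a1}
On each channel, the noiseless output satisfies $|x_m|\le1/2$ and
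\begin{align}
\tilde f_m-\tilde x_m=n_mh_m,\qquad n_m\in\mathbb Z,\quad h_m\in[1-\eta,1]. \label{model}
\end{align}
Moreover, $n_m\tilde f_m>0$ whenever $n_m\ne0$.
\end{assumption}

Thus $n_m$ is the signed number of folds between two samples, and $h_m$ is their mean height. The last condition says that folding opposes the motion of the input. The initial offset $f_0-x_0$ is unknown.

The ideal modulo ADC satisfies Assumption~\ref{a1} with $\eta=0$. The assumption also covers every \emph{memoryless converter} $x=f-r(f)$, where $r$ is a nondecreasing step function with jumps in $[1-\eta,1]$ and $|\xi-r(\xi)|\le1/2$ for all $\xi$.

As in~\cite{Wang}, noise is added after folding. We observe $z_m=x_m+v_m$, where the $v_m\sim\mathcal N(0,\sigma^2)$ are independent over time and channels. The minimax normalized mean square error is
\begin{align}
R\triangleq\inf_{\hat{\bm u}}\ \sup_{\bm u,\bm x}\ \frac{\mathbb E\|\hat{\bm u}-\bm u\|^2}{\delta^2}.
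\end{align}
The supremum is over signals in~\eqref{class} and deterministic outputs allowed by Assumption~\ref{a1}. Throughout, we assume $0\le\eta\le1/2$, $\theta\le1$, $K\le P$ and $M\ge Q$.

\section{Harmonic Distortion Based Lower Bounds}
\subsection{Motivations}
Suppose that the input contains one strong tone. Wherever this tone causes a fold in every sampling interval, a small change in the signal can be cancelled by a change in the fold heights. The change remains visible only near the turning points of the tone, where consecutive samples have no fold between them.

We therefore add weak harmonics whose sum is almost flat near the turning points. For one channel, a Chebyshev polynomial does this, as in classical extrapolation problems~\cite{BE}. For two channels, the same harmonics must hide from both. We use harmonics of order $1$ modulo $4$, so that the second channel is a delayed copy of the first. This works once both channels can be steep at the same time, which requires $\delta$ to exceed about $\sqrt2$.

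\subsection{Theoretical Analysis}
For $\rho\ge\sqrt d$, define
\begin{align}
\Lambda_1(\rho)\triangleq\rho+\sqrt{\rho^2-1},\qquad
\Lambda_2(\rho)\triangleq\frac{\rho^2}{2\sqrt{\rho^2-1}}.
\end{align}
Each $\Lambda_d$ is strictly increasing, with $\Lambda_d(\sqrt d)=1$ and $\Lambda_d(\rho)\ge\rho/2$.

\begin{theorem}\label{t1}
Let $P\ge1+4d(K-1)$ and $\delta_*\triangleq\delta/(1+\nu\delta)>\sqrt d$. Then
\begin{align}
R\ge\min\left\{\frac{\eta^2}{2^{16}K^3},\
\frac{\sigma^2\delta_*}{2^{10}KM}\,\Lambda_d(\delta_*)^{8K-8}\right\}. \label{lower}
\end{align}
If $Q$ is an integer multiple of $4$, the bound holds even when the converter is known to be memoryless.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appA}.
\end{IEEEproof}

Since $\nu\delta=\delta^2/(P\bar N)$, the value $\delta_*$ approaches $\delta$ as the dynamic range grows. The last statement shows that the bound does not depend on heights that vary in time. A fixed, uncalibrated converter already causes it.

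At still lower sampling rates, the error persists without any noise.

\begin{theorem}\label{t2}
Let $\eta>0$, $K\ge1$ and $\sigma\ge0$.
\begin{enumerate}
\item If $\delta\ge3/(2\eta)$, then $R\ge1/2$.
\item If $\delta\ge\sqrt{3P\bar N}$ and $Q$ is an integer multiple of $4$, then $R\ge\eta^2/128$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appB}.
\end{IEEEproof}

\section{Fold-Free Difference Based Recovery Approach}
\subsection{Motivations and Algorithm Development}
For $\bm w\in\mathbb C^P$, define
\begin{align}
D_{\bm w}(t)\triangleq\int_t^{t+1}\sum_{p=1}^Pw_pe^{jp\nu\tau}\,d\tau,\qquad
D^1_{\bm w}\triangleq\operatorname{Re}D_{\bm w},\quad D^2_{\bm w}\triangleq\operatorname{Im}D_{\bm w}.
\end{align}
Then $\tilde f^i_m=D^i_{\bm u}(m)$, and~\eqref{model} gives
\begin{align}
\tilde z^i_m+n^i_m=D^i_{\bm u}(m)+b^i_m+\tilde v^i_m,\qquad b^i_m\triangleq n^i_m(1-h^i_m). \label{diff}
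\end{align}
The height error $b^i_m$ vanishes on the \emph{fold-free set} $\mathcal C^i\triangleq\{0\le m<M:n^i_m=0\}$.

Relying on fold-free differences is the idea behind the outlier method of~\cite{Wang}. Here they may be a small minority, so we locate them by unwrapping $\tilde z$ instead. This step is Itoh's method~\cite{Itoh} applied to differences, which is the second-order case of~\cite{BKR}. Algorithm~\ref{alg} then forms three least-squares estimates.

\begin{algorithm}[!t]
\caption{LSE with inexact folds}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Input:} $\bm z$, $K$, $P$, $\nu$ and $\delta$.
\State \textbf{Output:} $\hat{\bm u}_A$, $\hat{\bm u}_B$ and $\hat{\bm u}_C$.
\State 1) On each channel, set $n'_0=0$ and $n'_{m+1}=n'_m-\operatorname{round}(\tilde z_{m+1}-\tilde z_m)$;
\State 2) Round the mean of $\tilde z_m+n'_m$ over $0\le m<\lfloor Q\rfloor$, and subtract it from every $n'_m$ to get $\hat n_m$;
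\State 3) Let $\hat{\bm u}_A$ minimize $\sum_{i\le d}\sum_{m:\hat n^i_m=0}(\tilde z^i_m-D^i_{\bm w}(m))^2$ over $\mathbb C^P$;
\State 4) Let $\hat{\bm u}_B$ minimize $\sum_{m}(\tilde z^1_m+\hat n^1_m-D^1_{\bm w}(m))^2$ over $\mathbb C^P$;
\State 5) Let $\hat{\bm u}_C$ minimize $\sum_{m:\hat n^1_m=0}(\tilde z^1_m-D^1_{\bm w}(m))^2$ over all $\bm w$ supported in a set of size $K$. If $\|\hat{\bm u}_B\|_\infty>1$, fix the index of a largest entry of $\hat{\bm u}_B$ and require the set to contain it;
\State 6) Project each estimate onto the ball $\|\bm w\|\le\delta$.
\end{algorithmic}
\end{algorithm}

Steps 3 and 4 are linear problems in $2P$ real unknowns. Step 5 solves at most $\binom PK$ smaller ones, and it is needed only above the threshold.

\subsection{Theoretical Analysis}
Let $p_0\triangleq4M\exp(-1/(192\sigma^2))$. Under the hypotheses below, $p_0$ bounds the probability that steps 1 and 2 miscount a fold.

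\begin{theorem}\label{t3}
Suppose that $\eta\le1/50$ and
\begin{align*}
\mu\triangleq1-\frac{\delta}{\sqrt d\,(1-\eta)}>0,\qquad\theta\le\frac{\mu^2}{1500P^d}.
\end{align*}
Then $\hat{\bm u}_A$ achieves
\begin{align}
R\le\frac{1280\,P^d\sigma^2}{\mu\delta^2M}+4p_0.
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appD}.
\end{IEEEproof}

\begin{remark}
For $d=2$ and $\delta>1$, each channel may have long stretches with no fold-free difference. At any time, however, one channel has slope at most $\delta/\sqrt2$. We thus always observe either the real or the imaginary part of $D_{\bm u}$, without control over which. The proof shows that this suffices because the spectrum is one-sided.
\end{remark}

\begin{theorem}\label{t4}
There are $c,C>0$, depending only on $K$ and $P$, with the following property. If $\delta\ge2$, $\eta(\delta+1)\le1/20$ and $\delta\theta\le c$, then
\begin{align}
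R\le C\min\left\{\eta^2+\frac{\sigma^2}{\delta^2M},\ \frac{\sigma^2\delta^{8K-7}}{M}\right\}+4p_0. \label{upper}
\end{align}
The first term is achieved by $\hat{\bm u}_B$ and the second by $\hat{\bm u}_C$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{appE}.
\end{IEEEproof}

\begin{remark}
For $\eta=0$, the first term in~\eqref{upper} decreases with $\delta$. The growth in Theorem~\ref{t1} is therefore caused by the uncertain heights, and not by folding itself.
\end{remark}

\section{Sampling Threshold and Minimax Rate}
\subsection{The Threshold}
We measure the amplification of weak noise by $G\triangleq\limsup_{\sigma\to0}MR/\sigma^2$.

\begin{corollary}\label{c1}
Fix $0<\eta\le1/50$, $\delta>0$, $K$, and $P\ge1+4d(K-1)$.
\begin{enumerate}
\item If $\delta<\sqrt d(1-\eta)$, then $G\le1280P^d/(\mu\delta^2)$ for all large $\bar N$ and all $M\ge Q$.
\item If $\delta>\sqrt d(1-\eta)$, fix $\rho$ with $\sqrt d<\rho<\delta/(1-\eta)$. Then $\Lambda_d(\rho)>1$, and $G\ge2^{-10}K^{-1}\Lambda_d(\rho)^{8K-8}$ for all large $\bar N$ and all $M\ge Q$.
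\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part 1 follows from Theorem~\ref{t3}, since $\theta=\delta/\bar N$ and $p_0/\sigma^2\to0$ as $\sigma\to0$.

For part 2, choose $H\in(1-\eta,1]$ with $\delta/H>\rho$. Restricting outputs to $[-H/2,H/2]$ and heights to $[1-\eta,H]$ cannot increase $R$. After all amplitudes are divided by $H$, this restricted problem is our model with parameters $\delta/H$, $\sigma/H$ and tolerance $1-(1-\eta)/H>0$. Its value of $\delta_*$ is $\delta/(H+\nu\delta)$, which exceeds $\rho$ for large $\bar N$. Apply Theorem~\ref{t1} and let $\sigma\to0$.
\end{IEEEproof}

With $P=1+4d(K-1)$, the gain is $O(K^d)$ on one side of the threshold and exponential in $K$ on the other. Table~\ref{tab} evaluates the exponential factor in~\eqref{lower} for two values of $K$ used in the experiments of~\cite{Wang}. The entries come from the formula, not from simulation. They exclude its prefactor, which we have not optimized.

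\begin{table}[!t]
\centering
\caption{The factor $\Lambda_d(\delta_*)^{8K-8}$ in dB}\label{tab}
\begin{tabular}{c|cc|cc}
\hline
 & \multicolumn{2}{c|}{$d=1$} & \multicolumn{2}{c}{$d=2$}\\
$\delta_*$ & $K=3$ & $K=10$ & $K=3$ & $K=10$\\
\hline
1.25 & 48 & 217 & -- & --\\
2 & 92 & 412 & 10 & 45\\
4 & 143 & 645 & 50 & 227\\
\hline
\end{tabular}
\end{table}

\subsection{The Rate Above the Threshold}
\begin{corollary}\label{c2}
Let $P\ge1+4d(K-1)$ and $\eta>0$. There are $c,C>0$, depending only on $K$ and $P$, such that if
\begin{align*}
2\le\delta\le c\min\{1/\eta,\sqrt{\bar N}\},\qquad\sigma^2\le\min\{M\eta^2,c/\ln M\},
\end{align*}
then
\begin{align}
c\min\left\{\eta^2,\frac{\sigma^2\delta^{8K-7}}M\right\}\le R\le C\min\left\{\eta^2,\frac{\sigma^2\delta^{8K-7}}M\right\}.
\end{align}
\end{corollary}
\begin{IEEEproof}
We have $\delta\theta=\delta^2/\bar N\le c^2$. For small $c$, Theorem~\ref{t4} therefore applies, and $\delta_*\ge8\delta/9>\sqrt2$. The lower bound follows from Theorem~\ref{t1} and $\Lambda_d(\delta_*)\ge\delta_*/2$.

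For $c\le1/768$, the number $e^{-1/(384\sigma^2)}$ is at most $M^{-2}$ and at most $384\sigma^2$. Hence $p_0\le1536\sigma^2/M$. Since $\sigma^2/M\le\eta^2$, both $p_0$ and $\sigma^2/(\delta^2M)$ in~\eqref{upper} can be absorbed into the constant.
\end{IEEEproof}

The second channel thus moves the threshold by a factor $\sqrt2$ but leaves the exponent unchanged.

\section{Conclusions}
We determined how far the sampling condition of first-order difference methods can be relaxed for on-grid LSE with slightly inexact folds. In the worst case and at large dynamic range, the limit is $1-\eta$ folds per sample for a real signal and $\sqrt2(1-\eta)$ for a complex one. Avoiding a noise gain exponential in $K$ therefore requires a sampling rate proportional to the effective folding number, as in~\cite{Wang}.

Our upper bounds use the grid and assume instantaneous folds. Off-grid guarantees, random height errors, and the behavior exactly at the threshold are not settled here.

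\appendices

\section{Proof of Theorem~\ref{t1}}\label{appA}
Let $r=2K-2$ and $\mathcal P=\{1+2dk:0\le k\le r\}$. This set has $2K-1$ elements, each at most $\min\{P,8K\}$.

\begin{lemma}\label{hide}
For $\rho>\sqrt d$, there are real numbers $\{\gamma_p\}_{p\in\mathcal P}$ with $\|\bm\gamma\|_1\ge1$ such that $S(s)=\sum_p\gamma_p\sin ps$ satisfies
\begin{align}
|S(s)|\le2\Lambda_d(\rho)^{-2r}|\sin s|\quad\text{whenever }|\sin s|\le1/\rho. \label{flat}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $d=1$, take $S(s)=\sin s\;T_{2r}(\rho\sin s)/T_{2r}(\rho)$. This is an odd polynomial of degree $2r+1$ in $\sin s$, so it has the required form. The value $S(\pi/2)=1$ gives $\|\bm\gamma\|_1\ge1$, and the Chebyshev bounds give~\eqref{flat}.

For $d=2$, we use an Euler-type hypergeometric integral. Set
\begin{align*}
\Phi(s)=e^{js}\int_0^1\tau^{-1/2}(1-\tau)^r(1-\tau e^{4js})^r\,d\tau,\qquad
J=\int_0^1\tau^{-1/2}(1-\tau^2)^r\,d\tau.
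\end{align*}
Then $\Phi(s)/J=\sum_{p\in\mathcal P}\gamma_pe^{jps}$ with real $\gamma_p$, and $S=\operatorname{Im}\Phi/J$. Since $|\Phi(\pi/4)|=J$, we have $\|\bm\gamma\|_1\ge1$.

For $0<s<\pi/4$, the substitution $\zeta=\tau e^{2js}$ gives
\begin{align*}
\Phi(s)=\int_0^{e^{2js}}\zeta^{-1/2}\big(1-2\zeta\cos2s+\zeta^2\big)^r\,d\zeta.
\end{align*}
The integrand is holomorphic in the right half-plane and integrable at $0$. Move the path so that it runs along the real axis to $\cos2s$ and then vertically. The first leg contributes a real number.

On the second leg, $\zeta=\cos2s+j\tau\sin2s$ with $0\le\tau\le1$. There $|\zeta|\ge\tau$, and the quadratic equals $(1-\tau^2)\sin^22s$. Hence $|S(s)|\le|\sin2s|^{2r+1}$.

As $S$ is odd and $S(s+\pi)=-S(s)$, this bound holds whenever $|\sin s|<1/\sqrt2$. Finally, $|\sin2s|\le2|\sin s|$, and $|\sin s|\le1/\rho$ implies $|\sin2s|\le1/\Lambda_2(\rho)$.
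\end{IEEEproof}

\emph{The two signals.} Apply Lemma~\ref{hide} with $\rho=\delta_*$, and write $\Lambda=\Lambda_d(\delta_*)$. Put $\bar h=1-\eta/2$, $A=\bar h\delta/\nu$, and
\begin{align}
\epsilon=\min\left\{\frac{\eta}{48K^{3/2}\|\bm\gamma\|},\ \sigma\Lambda^{2r}\sqrt{\frac{\delta_*}{24M}}\right\}. \label{eps}
\end{align}
By Cauchy--Schwarz,
\begin{align}
\epsilon\sum_pp|\gamma_p|\le8K\sqrt{2K}\,\epsilon\|\bm\gamma\|\le\eta/4. \label{small}
\end{align}
Split $\mathcal P$ into a set $\mathcal P_0\ni1$ of size $K$ and a set $\mathcal P_1$ of size $K-1$. For $l=0,1$, define
\begin{align*}
y_l(t)&=Ae^{j\nu t}+(-1)^l\epsilon A\sum_{p\in\mathcal P_l}\frac{\gamma_p}pe^{jp\nu t},\\
\psi_l(\xi)&=(-1)^l\epsilon A\sum_{p\in\mathcal P_l}\frac{\gamma_p}pT_p(\xi/A).
\end{align*}
Each $y_l$ has at most $K$ lines, and $\|\bm u^l\|_1\le\bar h\delta(1+\eta/4)\le\delta$. Also,
\begin{align}
\|\bm u^0-\bm u^1\|=\bar h\delta\epsilon\|\bm\gamma\|. \label{sep}
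\end{align}
By~\eqref{small}, $|\psi_l'|\le\eta/4$ on $[-A,A]$.

Let $g(t)=A\cos s$, where $s=\nu t$ on channel 1 and $s=\nu t-\pi/2$ on channel 2. The input to either channel is $g+\psi_l(g)$. For channel 2, this uses $p\equiv1\pmod4$.

\emph{The two outputs.} Let $q_m=\lfloor g_m/\bar h+1/2\rfloor$ be the index of the cell of width $\bar h$ that contains $g_m$. A \emph{run} is a maximal set of consecutive indices with the same $q_m$. Choose one sample value of $g$ from each run, and let $g_m^*$ be the value chosen for the run containing $m$. Define
\begin{align}
x^l_m=g_m-\bar hq_m+\psi_l(g_m)-\psi_l(g^*_m). \label{out}
\end{align}
Then $|x^l_m|\le\bar h/2+\eta/4=1/2$.

The input minus the output is $\bar hq_m+\psi_l(g_m^*)$, which is constant on each run. If $n_m=q_{m+1}-q_m\ne0$, its increment differs from $\bar hn_m$ by at most $(\eta/4)(|n_m|+1)\le\eta|n_m|/2$. So~\eqref{model} holds. The map $\xi\mapsto\xi+\psi_l(\xi)$ is strictly increasing, so a nonzero $n_m$ has the sign of the input increment. Thus Assumption~\ref{a1} is satisfied.

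\emph{The distance between the outputs.} Put $\psi=\psi_0-\psi_1$. Then
\begin{align*}
x^0_m-x^1_m=\psi(g_m)-\psi(g^*_m),\qquad\psi'(A\cos s)=\epsilon S(s)/\sin s.
\end{align*}
The outputs agree on runs of one index. In a longer run, every step has $|\tilde g_m|<\bar h$. The mean value theorem and $|g''|\le\bar h\delta\nu$ then give $|g'|\le\bar h(1+\nu\delta)$ over the time span of the run. This says that $|\sin s|\le1/\delta_*$ there. By~\eqref{flat} and $|g_m-g_m^*|\le1$, we obtain $|x^0_m-x^1_m|\le2\epsilon\Lambda^{-2r}$.

The times with $|\sin s|\le1/\delta_*$ form intervals of length at most $\pi/(\nu\delta_*)$, with centers $\pi/\nu$ apart. At most $M\nu/\pi+2\le2M\nu/\pi$ of them meet $[0,M]$. Since $\nu\delta_*<1$, each contains at most $(\pi+1)/(\nu\delta_*)$ integers. So the outputs differ at no more than $3M/\delta_*$ indices per channel. Over all channels,
\begin{align*}
\|\bm x^0-\bm x^1\|^2\le24M\epsilon^2\Lambda^{-4r}/\delta_*\le\sigma^2.
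\end{align*}
Now~\eqref{lecam}, \eqref{sep} and $\bar h^2\ge1/2$ give $R\ge\epsilon^2\|\bm\gamma\|^2/16$. Substituting~\eqref{eps} and using $\|\bm\gamma\|^2\ge1/(2K)$ proves~\eqref{lower}.

\emph{Memoryless converters.} Let $Q$ be a multiple of $4$. On both channels, the samples of $g$ take their values in the decreasing list $A\cos\nu m$, $0\le m\le Q/2$. Choose a point $\xi_q$ in each cell $q$, taking a value from this list whenever the cell contains one. Use $g^*_m=\xi_{q_m}$ in~\eqref{out}.

Two distinct values in one cell belong to a common run of the list, and $|\sin s|$ is determined by the value of $g$. All the estimates above therefore remain valid.

Extend $\psi_l$ continuously by constants outside $[-A,A]$. For $\xi$ in cell $q$, define $r_l(\xi+\psi_l(\xi))=\bar hq+\psi_l(\xi_q)$. This step function has jumps in $[1-\eta,1]$ and stays within $1/2$ of its argument. It produces~\eqref{out} on both channels. This completes the proof.

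\section{Proof of Theorem~\ref{t2}}\label{appB}
For part 1, take $y_0(t)=(\delta/\nu)e^{j\nu t}$ and $y_1=jy_0$. Fix a channel. At each $m$, the squared increments of the two inputs sum to $(2\delta\sin(\nu/2)/\nu)^2\ge0.9\delta^2$. The larger increment thus has magnitude at least $2\delta/3\ge1/\eta$.

We build one output for both inputs. Let $x_0=0$. Let $x_{m+1}\in[-1/2,1/2)$ be congruent modulo $1$ to $x_m$ plus the increment of smaller magnitude. This step satisfies Assumption~\ref{a1} for that input, with $h_m=1$.

For the other input, $e=\tilde f_m-\tilde x_m$ has the sign of $\tilde f_m$, and $|e|\ge1/\eta-1$. Take $n_m=\operatorname{sgn}(e)\lceil|e|\rceil$. Then $1\ge h_m\ge|e|/(|e|+1)\ge1-\eta$, as required. The outputs coincide and $\|\bm u^0-\bm u^1\|^2=2\delta^2$, so $R\ge1/2$.

For part 2, use the outputs~\eqref{out} with $\psi_0(\xi)=\eta\xi/4$ and $\psi_1=0$. They correspond to $y_1=Ae^{j\nu t}$ and $y_0=(1+\eta/4)y_1$. The hypothesis on $\delta$ means that $\nu\delta\ge3$. Since $Q$ is a multiple of $4$,
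\begin{align*}
|\tilde g_m|\ge A(1-\cos\nu)\ge0.45\,\bar h\delta\nu>\bar h.
\end{align*}
Every run thus has one index, and the outputs coincide. Hence $R\ge(\bar h\eta/4)^2/4\ge\eta^2/128$.

\section{Auxiliary Results for the Upper Bounds}\label{appC}
The Fourier coefficients of $D_{\bm w}$ have moduli $|w_p|\sin(p\nu/2)/(p\nu/2)$. Since $\theta\le1$,
\begin{align}
|D_{\bm w}|\le\|\bm w\|_1\le\sqrt P\|\bm w\|,\qquad|D'_{\bm w}|\le\theta\|\bm w\|_1,\qquad\langle|D_{\bm w}|^2\rangle\ge0.9\|\bm w\|^2. \label{basic}
\end{align}
Consequently, $(D^i_{\bm w})^2$ is at most $P\|\bm w\|^2$, has Lipschitz constant at most $2\theta P\|\bm w\|^2$, and has mean at least $0.45\|\bm w\|^2$.

\begin{lemma}\label{count}
If $\eta(\delta+1)\le1/20$ and $\delta\theta\le1/8$, then with probability at least $1-p_0$ we have $\hat n_m=n_m$ for all $m$ on all channels.
\end{lemma}
\begin{IEEEproof}
From~\eqref{model}, $(1-\eta)|n_m|\le\delta+1$. Hence
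\begin{align}
|b_m|\le\eta(\delta+1)/(1-\eta)\le1/19. \label{bm}
\end{align}
By~\eqref{diff} and~\eqref{basic}, $\tilde z_{m+1}-\tilde z_m$ equals $n_m-n_{m+1}$ plus two errors. One has magnitude at most $\delta\theta+2/19<1/4$. The other is a centered Gaussian of variance $6\sigma^2$. If these $M-1$ Gaussian terms all have magnitude at most $1/4$, then $n'_m=n_m-n_0$.

Let $Q_0=\lfloor Q\rfloor\ge1/\theta$. Periodicity gives $|f_{Q_0}-f_0|\le\delta$. The mean in step 2 is then $-n_0+(v_{Q_0}-v_0)/Q_0$, up to an error of at most $\delta\theta+1/19<1/4$.

Success therefore follows if at most $2M$ centered Gaussians, each of variance at most $6\sigma^2$, have magnitude at most $1/4$. A union bound gives the claim.
\end{IEEEproof}

After step 6 the normalized loss is at most $4$, and that step never increases the error. So we may analyze the algorithm with the true counts $n_m$ and add $4p_0$ to the result.

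With the true counts, the design matrices are deterministic. Any subvector of the differenced noise has covariance at most $4\sigma^2\bm I$. If $\Pi$ is the orthogonal projection onto the range of a design with $2P$ real columns, it follows that
\begin{align}
\mathbb E\|\Pi\tilde{\bm v}\|^2\le8P\sigma^2. \label{proj}
\end{align}

\begin{lemma}\label{block}
Suppose that on $L$ consecutive indices, $|\tilde f_m|\le a$ and $\tilde f_m$ does not take both signs. Then at least $L-(La+1)/(1-\eta)$ of these indices are fold-free.
\end{lemma}
\begin{IEEEproof}
The nonzero terms $n_mh_m$ have a common sign and magnitude at least $1-\eta$. By~\eqref{model} and telescoping, their sum has magnitude at most $La+1$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{t3}}\label{appD}
The hypotheses imply those of Lemma~\ref{count}. We show that, for every $\bm w\in\mathbb C^P$,
\begin{align}
\sum_{i\le d}\sum_{m\in\mathcal C^i}D^i_{\bm w}(m)^2\ge\frac{\mu M}{160P^{d-1}}\|\bm w\|^2. \label{frame}
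\end{align}
For $\bm w=\hat{\bm u}_A-\bm u$, taken before step 6, the left side equals $\|\Pi\tilde{\bm v}\|^2$. So~\eqref{frame} and~\eqref{proj} prove the theorem.

Normalize $\|\bm w\|=1$, write $D=D_{\bm w}$, and put $V=\min_{i\le d}(D^i)^2$. We first claim that
\begin{align}
\langle V\rangle\ge1/(10P^{d-1}). \label{meanV}
\end{align}
For $d=1$ this is immediate. For $d=2$, we borrow the device used in M.~Riesz's theorem on conjugate functions~\cite{Zyg}. Since $D$ has only positive frequencies, $\langle D^4\rangle=0$. Thus
\begin{align*}
\langle(\operatorname{Im}(D\cdot D))^2\rangle=\tfrac12\langle|D|^4\rangle\ge\tfrac12(0.9)^2.
\end{align*}
On the other hand, $(\operatorname{Im}(D\cdot D))^2=4(\operatorname{Re}D)^2(\operatorname{Im}D)^2\le4PV$. This proves~\eqref{meanV}. As $M\ge Q$, we obtain $\int_0^MV\ge M/(20P^{d-1})$.

Cut $\{0,\dots,M-1\}$ into consecutive blocks of length $L=\lceil8/\mu\rceil\le9/\mu$. Call a block \emph{bad} if it is incomplete, or if some $\tilde f^i$ takes both signs on it. A nonzero $D^i_{\bm u}$ has at most $2P$ zeros per period, and $[0,M)$ is covered by at most $2M/Q$ periods. Hence there are at most $8PM/Q+1\le2\theta M$ bad blocks.

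Consider a good block starting at $m_0$. Since $|D_{\bm u}|\le\delta$, some channel $i\le d$ has $|D^i_{\bm u}(m_0)|\le\delta/\sqrt d$. Throughout the block, that channel satisfies
\begin{align*}
|\tilde f^i_m|\le(1-\eta)(1-\mu)+\delta\theta L\le(1-\eta)(1-\mu/2).
\end{align*}
By Lemma~\ref{block}, it has at least $L\mu/2-2\ge L\mu/4$ fold-free indices in the block. The function $V$ has Lipschitz constant at most $2\theta P$. So this block contributes at least
\begin{align*}
\frac{L\mu}4\min_{[m_0,m_0+L]}V\ge\frac\mu4\left(\int_{m_0}^{m_0+L}V-2\theta PL^2\right)
\end{align*}
to the left side of~\eqref{frame}.

Sum over the good blocks, and use $V\le P$ on the bad ones. The total is at least
\begin{align*}
\frac{\mu M}4\left(\frac1{20P^{d-1}}-4\theta PL\right).
\end{align*}
The assumption on $\theta$ gives $4\theta PL\le1/(40P^{d-1})$, which proves~\eqref{frame}.

\section{Proof of Theorem~\ref{t4}}\label{appE}
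Constants in this appendix depend only on $K$ and $P$. We take $c\le1/(8P)$, so that Lemma~\ref{count} applies and $P\theta\le1/16$. Estimates are taken before step 6 unless we use the bound $4$ on the loss.

\emph{The estimate $\hat{\bm u}_B$.} By~\eqref{basic},
\begin{align*}
\sum_{m<M}D^1_{\bm w}(m)^2\ge\int_0^M(D^1_{\bm w})^2-2\theta PM\|\bm w\|^2\ge\frac M{10}\|\bm w\|^2.
\end{align*}
Together with~\eqref{diff}, this gives
\begin{align}
\|\hat{\bm u}_B-\bm u\|^2\le20\max_mb_m^2+20\|\Pi\tilde{\bm v}\|^2/M. \label{coarse}
\end{align}
Since $\delta\ge2$, \eqref{bm} gives $|b_m|\le2\eta\delta$. Taking expectations in~\eqref{coarse} proves the first bound in~\eqref{upper}.

Let $\mathcal E$ be the event $\|\hat{\bm u}_B-\bm u\|\le1$. The first term in~\eqref{coarse} is below $1/2$. By Markov's inequality, $\Pr(\mathcal E^c)\le320P\sigma^2/M$.

\emph{The fold-free set.} The next lemma quantifies how well a sparse vector is seen near the turning points of the input.

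\begin{lemma}\label{sparse}
Let $\eta\le1/20$, $a\ge2$ and $\|\bm u\|_1\le a$, with $a\theta$ below a sufficiently small constant. There is a constant $c'>0$ such that, if $\|\bm w\|_0\le k$ and $1\le k\le2K$, then
\begin{align*}
\sum_{m\in\mathcal C^1}D^1_{\bm w}(m)^2\ge c'Ma^{-(4k-1)}\|\bm w\|^2.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Write $W=D^1_{\bm w}$, a combination of at most $2k$ exponentials. The record contains $\lfloor M/Q\rfloor\ge M/(2Q)$ nonoverlapping periods. Fix one of them.

The function $D^1_{\bm u}$ has mean zero, so it vanishes somewhere in this period. Choose a subinterval $I$ of length $1/(2a\theta)$ with that zero as an endpoint. Then $|I|/Q=1/(4\pi Pa)$, and $|D^1_{\bm u}|\le1/2$ on $I$. Put $B=\sup_IW^2$.

Cover $I$, apart from a length of at most $6$, by nonoverlapping intervals $[m_0,m_0+5]\subset I$ with integer $m_0$. On at most $2P$ of them does $D^1_{\bm u}$ change sign. By Lemma~\ref{block}, each of the others has a fold-free index among $m_0,\dots,m_0+4$.

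At that index, $W^2$ is at least its mean over the interval minus its total variation there. The trigonometric polynomial $W^2$ has degree at most $2P$, so its total variation on $I$ is at most $(4P+1)B$. The selected indices therefore contribute at least
\begin{align}
\tfrac15\int_IW^2-\left(\tfrac65+2P\right)B-(4P+1)B\ge\tfrac15\int_IW^2-9PB. \label{local}
\end{align}

On at least half of $I$, the function $W^2$ is at most twice its mean over $I$. Lemma~\ref{naz} then gives $\int_IW^2\ge\frac12(2C_0)^{-(4k-2)}|I|B$. When $a\theta$ is small enough, $|I|$ is large, and~\eqref{local} is at least a constant times $|I|B$.

A second use of Lemma~\ref{naz}, for $I$ inside the period, gives
\begin{align*}
B\ge\left(\frac{|I|}{C_0Q}\right)^{4k-2}\sup W^2\ge0.45\left(\frac{|I|}{C_0Q}\right)^{4k-2}\|\bm w\|^2.
\end{align*}
Summing over the periods yields a constant times $M(|I|/Q)^{4k-1}\|\bm w\|^2$.
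\end{IEEEproof}

\emph{The estimate $\hat{\bm u}_C$.} Work on $\mathcal E$ and put $\bm w=\hat{\bm u}_C-\bm u$. There are two cases.
\begin{itemize}
\item If $\|\hat{\bm u}_B\|_\infty>1$, the index fixed in step 5 lies in the support of $\bm u$. Hence $\bm u$ is feasible and $\|\bm w\|_0\le2K-1$. We apply Lemma~\ref{sparse} with $a=\delta$ and $k=2K-1$, for which $4k-1=8K-5$.
\item Otherwise, $\bm u$ is again feasible, and $\|\bm u\|_\infty\le2$. We apply Lemma~\ref{sparse} with $a=\min\{\delta,2K\}$ and $k=2K$, for which $a^{4k-1}$ is bounded by a constant.
\end{itemize}
In both cases, comparing the objective in step 5 at $\hat{\bm u}_C$ and at $\bm u$ gives $\sum_{m\in\mathcal C^1}D^1_{\bm w}(m)^2\le4\|\Pi\tilde{\bm v}\|^2$. Here $\Pi$ belongs to the design on $\mathcal C^1$ with all $2P$ columns. Thus, on $\mathcal E$,
\begin{align*}
\|\bm w\|^2/\delta^2\le C\delta^{8K-7}\|\Pi\tilde{\bm v}\|^2/M.
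\end{align*}
Take expectations using~\eqref{proj}. The event $\mathcal E^c$ adds at most $1280P\sigma^2/M$, which is absorbed because $\delta^{8K-7}\ge1$. This proves the second bound in~\eqref{upper}.

\end{document}
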